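\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathrm{E}}

\title{A short proof of the four-depth theorem for third-order interactions in paired comparison experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Nyarko's theorem that a $D$-optimal paired comparison design for main effects and interactions up to third order uses at most four comparison depths, contained in two pairs of consecutive integers, is proved for full and partial profiles and any common number of levels without calculating an information matrix or a variance function.
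\end{abstract}

\section{Introduction}
A respondent in a paired comparison experiment sees two alternatives and reports how strongly one is preferred to the other. The alternatives are described by $K$ attributes with $v$ levels each. Either all attributes are shown (full profiles) or only $S$ of them (partial profiles). The number of attributes in which the two alternatives differ is the comparison depth of the pair, and the search for an optimal design reduces to deciding which depths to use and with what weights.

This problem was treated for first-order interactions by \citet{grasshoff2003}, for second-order interactions by \citet{ns2019} and \citet{nyarkoa}, and for third-order interactions of binary attributes by \citet{nyarkob}. For third-order interactions and general $v$, the main theorem of \citet[Theorem~2]{nyarkoc} says that a $D$-optimal design uses at most four depths, of the form $d^*,d^*+1,d_1^*,d_1^*+1$. Exact designs for interactions of this order are considered by \citet{nd2022}.

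The proof in \citet{nyarkoc} evaluates the information matrix by a case distinction on four attributes, taking the lower-order blocks from earlier papers. A second case distinction gives the variance function, which turns out to be a quartic in the depth with negative leading coefficient. The conclusion is then drawn from the equivalence theorem and the shape of the quartic, by reference to the binary case. The cubic case in \citet[Theorem~5]{ns2019} is handled on the same plan.

The present proof keeps the use of the equivalence theorem and of a polynomial in the depth, but needs neither calculation. The variance function is a squared distance between two regression vectors. By symmetry all these vectors lie on one sphere, so the squared distance is an affine function of either of them. This alone bounds the degree by four. The signs of one linear factor then give both the number and the position of the depths, and the leading coefficient plays no role. Since the explicit variance function \citep[Theorem~1]{nyarkoc} is useful for finding weights, we also derive it separately, for all orders of interaction at once.

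The tools are classical. The invariance argument is standard in optimal design \citep[e.g., see][]{schwabe1996}, the passage to a polynomial in one variable is the symmetrization of \citet{mp1969}, and the sign argument is the one underlying the evenness condition for cyclic polytopes \citep{gale1963}.

Section~2 recalls two facts on $D$-optimality, Section~3 specifies the model, and Section~4 states the results. Their proofs are in the Appendix.

\section{General setting}
Let $\mathcal X$ be a finite set of pairs $(\bi,\bj)$ of alternatives, and let $\bff(\bi)\in\mathbb R^p$ be the regression vector of the alternative $\bi$. The response to a pair is
\[
Y(\bi,\bj)=(\bff(\bi)-\bff(\bj))^\top\bbeta+\varepsilon,
\]
where the errors are centred, uncorrelated and of equal variance. We assume that the differences $\bff(\bi)-\bff(\bj)$, $(\bi,\bj)\in\mathcal X$, span $\mathbb R^p$. An approximate design is a probability measure $\xi$ on $\mathcal X$. It is $D$-optimal if it maximizes the determinant of the information matrix
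\[
\bM(\xi)=\sum_{(\bi,\bj)\in\mathcal X}\xi(\bi,\bj)\,(\bff(\bi)-\bff(\bj))(\bff(\bi)-\bff(\bj))^\top .
\]
If $\bM(\xi)$ is nonsingular, the variance function of $\xi$ is
\[
V((\bi,\bj),\xi)=(\bff(\bi)-\bff(\bj))^\top\bM(\xi)^{-1}(\bff(\bi)-\bff(\bj)).
\]
We use the following two parts of the equivalence theorem of \citet{kw1960}.
\begin{itemize}
\item[(A)] All $D$-optimal designs have the same nonsingular information matrix.
\item[(B)] If $\xi^*$ is $D$-optimal, then $V((\bi,\bj),\xi^*)\le p$ on $\mathcal X$, with equality on the support of $\xi^*$.
\end{itemize}
Fact (A) holds because $\log\det$ is strictly concave on positive definite matrices. For (B), the derivative of $\log\det\bM(\xi)$ at $\xi^*$ towards the point mass at $(\bi,\bj)$ is $V((\bi,\bj),\xi^*)-p$. It is nonpositive by optimality, and its mean under $\xi^*$ is zero.

\section{Third-order interactions model}
Let $v\ge2$ and $4\le S\le K$. An alternative is a vector $\bi=(i_1,\dots,i_K)$, where $i_k\in\{1,\dots,v\}$ if attribute $k$ is shown and $i_k=0$ otherwise. Let $\mathcal I^{(S)}$ be the set of alternatives that show $S$ attributes. The design region is
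\[
\mathcal X^{(S)}=\{(\bi,\bj)\in\mathcal I^{(S)}\times\mathcal I^{(S)};\ \bi\text{ and }\bj\text{ show the same attributes}\}.
\]
Full profiles are the case $S=K$. Pairs that show fewer than $S$ attributes are dealt with in Remark~\ref{rem:fewer}.

A single attribute is effects-coded by vectors in $\mathbb R^{v-1}$: $\bg(\ell)$ is the $\ell$th unit vector for $1\le \ell<v$, $\bg(v)=-\mathbf 1_{v-1}$ and $\bg(0)=\mathbf 0$. Thus $\sum_{\ell=1}^v\bg(\ell)=\mathbf 0$. The regression vector $\bff(\bi)$ consists of the Kronecker products
\[
\bff_A(\bi)=\bigotimes_{k\in A}\bg(i_k),\qquad A\subseteq\{1,\dots,K\},\quad 1\le|A|\le4 .
\]
The sets of size $q=1$ give the main effects, and those of sizes $q=2,3,4$ give the first-, second- and third-order interactions. They contribute $p_q=\binom Kq(v-1)^q$ parameters, and $p=p_1+p_2+p_3+p_4$.

The spanning assumption of Section~2 is satisfied. Indeed, suppose that $\bbeta=(\bbeta_A)$ is orthogonal to all differences, and let $T$ be a set of $S$ attributes. Then $\sum_{A\subseteq T}\bff_A^\top\bbeta_A$ is constant on $\{1,\dots,v\}^T$. The constant $1$ and the components of $\bg$ form a basis of the functions on $\{1,\dots,v\}$, so their products form a basis of the functions on $\{1,\dots,v\}^T$. Hence $\bbeta_A=\mathbf 0$ for $A\subseteq T$, and every $A$ lies in some $T$.

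\section{Optimal designs}
For $d=0,\dots,S$ let $\mathcal X^{(S)}_d$ be the set of pairs in $\mathcal X^{(S)}$ of comparison depth $d$, that is, with $i_k\ne j_k$ for exactly $d$ attributes. Let $G$ be the finite group generated by the permutations of the attributes and the permutations of the levels $1,\dots,v$ of a single attribute. It is transitive on $\mathcal I^{(S)}$ and, acting on both alternatives at once, has the sets $\mathcal X^{(S)}_d$ as its orbits. The invariant designs are therefore the mixtures $\bar\xi=\sum_d w_d\bar\xi_d$ of the uniform designs $\bar\xi_d$ on these sets.

\begin{lemma}\label{lem:inv}
Let $\xi$ be $D$-optimal, or invariant with nonsingular information matrix. Then $B(\bi,\bj)=\bff(\bi)^\top\bM(\xi)^{-1}\bff(\bj)$ satisfies $B(\sigma\bi,\sigma\bj)=B(\bi,\bj)$ for all $\sigma\in G$.
\end{lemma}

For such a design the variance function $B(\bi,\bi)+B(\bj,\bj)-2B(\bi,\bj)$ is constant on $\mathcal X^{(S)}_d$. We write $V(d,\xi)$ for its value there.

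Lemma~\ref{lem:inv} is the only preparation needed for the main result, Theorem~\ref{thm:main}. The next two statements give the explicit formulas and may be skipped. Put $\rho=-1/(v-1)$, $\bM_0=\frac{2}{v-1}(\mathbf{Id}_{v-1}+\mathbf 1_{v-1}\mathbf 1_{v-1}^\top)$ and
\[
u_q(d)=\sum_{r=1}^q\binom dr\binom{S-d}{q-r}(1-\rho^r),\qquad
h_q(d)=2\binom Kq^{-1}\Big(\frac{v-1}{2v}\Big)^q u_q(d).
\]
Up to an affine transformation $u_q$ is a Krawtchouk polynomial, and it arises here in the same way as in the eigenvalues of the Hamming scheme \citep{delsarte1973}.

\begin{lemma}\label{lem:info}
The matrix $\bM(\bar\xi_d)$ is block diagonal, with the block $h_q(d)\bM_0^{\otimes q}$ for each set $A$ of size $q$.
\end{lemma}

For $\bar\xi=\sum_d w_d\bar\xi_d$ the same then holds with $h_q(\bar\xi)=\sum_d w_dh_q(d)$ in place of $h_q(d)$.

\begin{theorem}\label{thm:var}
An invariant design $\bar\xi$ with nonsingular information matrix has
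\[
V(d,\bar\xi)=\sum_{q=1}^4p_q\,\frac{h_q(d)}{h_q(\bar\xi)} .
\]
\end{theorem}

To obtain the form used by \citet{nyarkoc}, write $(n)_r=n(n-1)\cdots(n-r+1)$ and $c_r=(v-1)^r(1-\rho^r)/v$. The numbers $c_1,\dots,c_4$ are $1$, $v-2$, $v^2-3v+3$ and $v^3-4v^2+6v-4$. With
\[
\Lambda_q(d)=\frac{q!\,(v-1)^q}{v}\,u_q(d)=\sum_{r=1}^q\binom qr c_r(v-1)^{q-r}(d)_r(S-d)_{q-r}
\]
we have
\[
h_q(d)=\frac{\Lambda_q(d)}{(2v)^{q-1}(K)_q},\qquad
V(d,\bar\xi)=\sum_{q=1}^4\frac{(v-1)^q\Lambda_q(d)}{q!\,(2v)^{q-1}h_q(\bar\xi)} .
\]
In the notation of that paper $\Lambda_3=d\lambda_1$ and $\Lambda_4=d\lambda_2$. The last formula is the one reached at the end of the proof of Theorem~1 there; the statement of that theorem has a misprinted extra factor $v-1$ in the fourth term.

We now state the main result. The design need not be invariant.

\begin{theorem}\label{thm:main}
Let $\xi^*$ be a $D$-optimal design on $\mathcal X^{(S)}$, and let $a$ and $b$ be the smallest and the largest comparison depth in its support. Then every depth in its support belongs to $\{a,a+1,b-1,b\}$. Thus $\xi^*$ uses at most four depths, and they are among $d^*,d^*+1,d_1^*,d_1^*+1$ for $d^*=a$ and $d_1^*=b-1$.
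\end{theorem}

Four depths do occur, for example when $S=K=4$ and $v=2$ \citep[Theorem~4]{nyarkob}.

\begin{remark}\label{rem:fewer}
The $D$-optimal designs do not change if the design region is enlarged to $\bigcup_{s\le S}\mathcal X^{(s)}$. Hence Theorem~\ref{thm:main} also holds when pairs may show at most $S$ attributes.
\end{remark}

\begin{remark}\label{rem:order}
In the model with all sets $A$ of size $1\le|A|\le t$, where $t\le S$, a $D$-optimal design uses at most $t$ comparison depths.
\end{remark}

\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The components of $\bg$ span the functions on $\{0,\dots,v\}$ that vanish at $0$ and sum to zero, so a permutation of the levels transforms $\bg$, and hence $\bff$, linearly. A permutation of the attributes permutes the components of $\bff$. For every $\sigma\in G$ there is thus a matrix $\bQ$ with $\bff(\sigma\bi)=\bQ\bff(\bi)$. As $\sigma$ has finite order and the vectors $\bff(\bi)$ span $\mathbb R^p$, a power of $\bQ$ is the identity, and $\det\bQ=\pm1$.

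The image of $\xi$ under $\sigma$ has information matrix $\bQ\bM(\xi)\bQ^\top$, with the same determinant as $\bM(\xi)$. The two matrices are equal, by (A) if $\xi$ is $D$-optimal and trivially if $\xi$ is invariant. Therefore $\bQ^\top\bM(\xi)^{-1}\bQ=\bM(\xi)^{-1}$, which gives the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Draw $(\bi,\bj)$ from $\bar\xi_d$ as follows. Choose $\bi$ uniformly in $\mathcal I^{(S)}$, choose a uniform $d$-subset $C$ of the shown attributes, and change the level of each $k\in C$ independently to one of the other $v-1$ levels, chosen uniformly. Since $\bg$ sums to zero, such a change turns $\bg(i_k)$ into a vector with mean $\rho\,\bg(i_k)$. Hence $\E[\bff_A(\bj)\mid\bi,C]=\rho^{|A\cap C|}\bff_A(\bi)$. Let $|A|=q$. If all of $A$ is shown, then $|A\cap C|=r$ with probability $\binom dr\binom{S-d}{q-r}/\binom Sq$, and otherwise $\bff_A(\bi)=\mathbf 0$. Thus
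\[
\E[\bff_A(\bi)-\bff_A(\bj)\mid\bi]=\binom Sq^{-1}u_q(d)\,\bff_A(\bi).
\]
As $(\bi,\bj)$ and $(\bj,\bi)$ have the same distribution, the block $(A,A')$ of $\bM(\bar\xi_d)$ is
\[
2\,\E\big[(\bff_A(\bi)-\bff_A(\bj))\bff_{A'}(\bi)^\top\big]
=2\binom Sq^{-1}u_q(d)\,\E\big[\bff_A(\bi)\bff_{A'}(\bi)^\top\big].
\]
Given the set of shown attributes, the vectors $\bg(i_k)$ are independent and centred, and the shown ones have covariance matrix $\frac{v-1}{2v}\bM_0$. So the last expectation vanishes for $A\neq A'$. For $A=A'$ it is $(\frac{v-1}{2v})^q\bM_0^{\otimes q}$ times the probability $\binom Sq/\binom Kq$ that all of $A$ is shown.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The variance function is constant on $\mathcal X_d^{(S)}$, so $V(d,\bar\xi)$ equals its mean under $\bar\xi_d$, which is the trace of $\bM(\bar\xi)^{-1}\bM(\bar\xi_d)$. By Lemma~\ref{lem:info} this matrix is diagonal, with $p_q$ entries $h_q(d)/h_q(\bar\xi)$ for each $q$.
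\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:inv} to $\xi^*$. Since $G$ is transitive on $\mathcal I^{(S)}$, we have $B(\bj,\bj)=B(\bi,\bi)$ for all alternatives, and so
\begin{equation}\label{eq:affine}
V((\bi,\bj),\xi^*)=2B(\bi,\bi)-2B(\bi,\bj).
\end{equation}
For fixed $\bi$ this is an affine function of $\bff(\bj)$.

For $\bx\in\{0,1\}^S$ put $\bj(\bx)=(1+x_1,\dots,1+x_S,0,\dots,0)$, and fix $\bi=\bj(\mathbf 0)$. Each component of $\bff(\bj(\bx))$ is a product of at most four factors, each affine in its own variable $x_k$. By \eqref{eq:affine} there are constants $\gamma_A$ with
\[
V((\bi,\bj(\bx)),\xi^*)=\sum_{A\subseteq\{1,\dots,S\},\ |A|\le4}\gamma_A\prod_{k\in A}x_k .
\]
Average this identity over all $\bx$ with exactly $d$ ones. The left side is always $V(d,\xi^*)$, and a product of $r$ distinct variables has mean $\binom dr/\binom Sr$. Hence there is a polynomial $P$ of degree at most four with
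\[
P(d)=p-V(d,\xi^*),\qquad d=0,\dots,S .
\]
By (B), $P$ is nonnegative at these integers and vanishes at every depth in the support. A pair of identical alternatives has variance zero, so $P(0)=p>0$ and $a\ge1$.

Suppose that the support contains a depth $m$ with $a+1<m<b-1$. Then
\[
P(z)=(z-a)(z-m)(z-b)L(z),\qquad \deg L\le1 .
\]
At the points $0<a+1<b-1$ the cubic factor is negative, positive and negative, respectively. Therefore
\[
L(0)<0,\qquad L(a+1)\ge0,\qquad L(b-1)\le0 .
\]
The first two inequalities make $L$ strictly increasing, so $L(b-1)>L(a+1)\ge0$. This contradicts the third.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:fewer}]
Let $\xi^*$ be $D$-optimal on the enlarged region, and let $(\bi,\bj)$ show fewer than $S$ attributes. Show one more attribute, at independent uniform levels in the two alternatives, and call the resulting pair $(\bi',\bj')$. Since $\bg$ has mean $\mathbf 0=\bg(0)$, the random vector $\bff(\bi')-\bff(\bj')$ has mean $\bff(\bi)-\bff(\bj)$. It is not constant, because the main effect block of the new attribute varies. Strict convexity of a positive definite quadratic form and (B) give
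\[
V((\bi,\bj),\xi^*)<\E\,V((\bi',\bj'),\xi^*)\le p .
\]
By (B) again, $\xi^*$ is supported on $\mathcal X^{(S)}$. The two regions thus have the same maximal determinant and the same optimal designs.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:order}]
The spanning argument, Lemma~\ref{lem:inv} and the construction of $P$ hold with $t$ in place of four. The polynomial $P$ then has degree at most $t$ and is nonzero at $0$, so it has at most $t$ roots.
\end{proof}

\end{document}
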